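# On a One-Step Proof of the Tightness of an LP Relaxation for Rational Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the standard LP relaxation for maximizing a ratio of affine functions of $\{0,1\}$ variables under totally unimodular (TU) constraints with an integral right-hand side. Avadhanula, Bhandari, Goyal and Zeevi proved that every extreme point of this relaxation is a scaled $\{0,1\}$ vector. We obtain their theorem from a single application of Cramer's rule. The proof needs no second polytope, no correspondence between extreme points, no integrality theorem for TU systems, and no sign condition on the coefficients of the denominator. Tightness follows whenever the problem is feasible and its denominator is positive at every feasible solution.

## 1. Introduction

This note concerns the rational optimization problem

$$
\begin{aligned}
\text{maximize}\quad & \frac{a_0+\mathbf a^T\mathbf x}{c_0+\mathbf c^T\mathbf x}\\
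\text{subject to}\quad & \mathbf A\mathbf x\le \mathbf b,\\
& \mathbf x\in\{0,1\}^n,
\end{aligned}
\tag{1}
$$

where $n\ge1$, $\mathbf b\in\mathbb Z^m$, and $\mathbf A$ is TU, meaning that each of its square submatrices has determinant $0$, $1$ or $-1$. Constrained assortment optimization under the multinomial logit (MNL) model is the leading example.

Charnes and Cooper (1962) introduced the substitution that turns the continuous version of (1) into a linear program. Davis et al. (2014) use this linear program for MNL assortment problems with TU constraints; see also Sumida et al. (2021). Avadhanula et al. (2016, Theorem 1) show, for nonnegative denominator coefficients, that all its extreme points are scaled $\{0,1\}$ vectors. They first match these points with the extreme points of

$$
\mathcal Q=\{\mathbf x\in[0,1]^n \mid \mathbf A\mathbf x\le\mathbf b\}
$$

by comparing the ranks of two basis matrices. They then use the integrality of $\mathcal Q$, which is the theorem of Hoffman and Kruskal (1956).

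The first step can be shortened when the denominator is positive on $\mathcal Q$. The substitution then maps segments to segments (Boyd and Vandenberghe 2004, Section 2.3.3), and so preserves extreme points. He et al. (2023, Theorems 1 and 2) give a general form of this transfer for convex hulls. These routes still end with the Hoffman–Kruskal theorem.

**Our Contributions.** We prove the theorem of Avadhanula et al. without passing to $\mathcal Q$. The coefficients of the denominator occupy a single row of any basis matrix, and that row is also the only one with a nonzero right-hand side. They therefore disappear from every numerator in Cramer's rule, and the theorem can be read off from those numerators.

The tools are classical. Cramer's rule underlies the textbook proof of the Hoffman–Kruskal theorem and the usual description of the rays of a cone by subdeterminants (see Schrijver 1986). Our contribution is the observation that this computation, carried out directly on the relaxation, already proves the whole theorem. The approximation scheme of Avadhanula et al. is a separate result, which we do not revisit.

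**Notation.** Vectors and matrices are set in bold, $\mathbf I$ is the identity matrix, $\mathbf e$ is the all-ones vector, and $[n]=\{1,\dots,n\}$. We write $\mathbf Y(T)$ for the rows of $\mathbf Y$ indexed by $T$. A minor is the determinant of a square submatrix.

**Outline.** Section 2 contains the proof and deduces tightness. Section 3 specializes the result to assortment optimization, and Section 4 records what the same computation gives for integer matrices that are not TU.

## 2. Rational Optimization: The LP Relaxation

The Charnes–Cooper variables are $p_0=1/(c_0+\mathbf c^T\mathbf x)$ and $\mathbf p=p_0\mathbf x$. Replacing the condition $p_i\in\{0,p_0\}$ by $0\le p_i\le p_0$ gives the relaxation

$$
z_{\mathsf{LP}}=\max\left\{a_0p_0+\mathbf a^T\mathbf p \;\middle|\; (\mathbf p,p_0)\in\mathcal P\right\},
\tag{2}
$$

where

$$
\mathcal P=\left\{(\mathbf p,p_0)\in\mathbb R^n_+\times\mathbb R_+ \;\middle|\; \mathbf A\mathbf p\le p_0\mathbf b,\ \ \mathbf c^T\mathbf p+c_0p_0=1,\ \ 0\le p_i\le p_0\ \ \forall i\in[n]\right\}.
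$$

Since $0\le p_1\le p_0$ implies $p_0\ge0$, the inequalities defining $\mathcal P$ amount to

$$
\mathbf M\mathbf p-p_0\mathbf d\le\mathbf 0,
\qquad\text{where}\qquad
\mathbf M=\begin{bmatrix}\mathbf A\\ \mathbf I\\ -\mathbf I\end{bmatrix},\quad
\mathbf d=\begin{bmatrix}\mathbf b\\ \mathbf e\\ \mathbf 0\end{bmatrix}.
$$

Expanding along the rows taken from $\pm\mathbf I$ shows that each minor of $\mathbf M$ is, up to sign, $0$, $1$ or a minor of $\mathbf A$. Thus $\mathbf M$ is TU.

### 2.1. Tightness of the relaxation

Besides Cramer's rule, we use only the basic description of extreme points: at an extreme point of a polyhedron in $\mathbb R^k$, some $k$ linearly independent constraints are active (Bertsimas and Tsitsiklis 1997, Theorem 2.3).

**Theorem 1.** *Let $\mathbf A$ be TU, let $\mathbf b$ be integral, and let $c_0,c_1,\dots,c_n$ be any real numbers. If $(\mathbf p,p_0)$ is an extreme point of $\mathcal P$, then $p_i\in\{0,p_0\}$ for every $i\in[n]$.*

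**Proof.** Choose $n+1$ linearly independent constraints active at $(\mathbf p,p_0)$. They determine the point uniquely. One of them is $\mathbf c^T\mathbf p+c_0p_0=1$, because all other constraints are homogeneous and $\mathbf 0\notin\mathcal P$. So, for some set $T$ of $n$ rows,

$$
\begin{bmatrix}\mathbf M(T)&-\mathbf d(T)\\ \mathbf c^T&c_0\end{bmatrix}
\begin{bmatrix}\mathbf p\\ p_0\end{bmatrix}
=\begin{bmatrix}\mathbf 0\\ 1\end{bmatrix}.
\tag{3}
$$

Let $\Delta>0$ be the absolute value of the determinant of this system. By Cramer's rule, each of $\Delta p_1,\dots,\Delta p_n,\Delta p_0$ is, up to sign, the minor of the integer matrix $[\,\mathbf M(T)\ \ -\mathbf d(T)\,]$ obtained by deleting that variable's column. Hence they are all integers, and

$$
0\le\Delta p_i\le\Delta p_0=|\det\mathbf M(T)|\le1 .
$$

No integer lies strictly between $0$ and $\Delta p_0$, so $p_i\in\{0,p_0\}$. $\square$

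Setting $\mathbf c=\mathbf 0$ and $c_0=1$ gives $\mathcal P=\mathcal Q\times\{1\}$. Theorem 1 therefore contains the integrality of $\mathcal Q$, and every proof of it must prove or quote that fact. The textbook proof of this special case chooses a basis and applies Cramer's rule. The routes described in Section 1 need both that argument and a transfer between $\mathcal P$ and $\mathcal Q$. The proof above chooses one basis, applies Cramer's rule once, and needs no transfer.

Tightness now follows in the usual way.

**Corollary 1.** *Let $\mathbf A$ be TU and $\mathbf b$ integral. Suppose that (1) is feasible and that $c_0+\mathbf c^T\mathbf x>0$ at each of its feasible solutions. Then (2) has an optimal extreme point, and $z_{\mathsf{LP}}$ is the optimal value of (1). For any optimal extreme point $(\mathbf p,p_0)$, the vector $\mathbf p/p_0$ is optimal for (1).*

**Proof.** Each feasible $\mathbf x$ of (1) gives the point $(\mathbf x,1)/(c_0+\mathbf c^T\mathbf x)$ of $\mathcal P$, with the same objective value. So $\mathcal P$ is nonempty and $z_{\mathsf{LP}}$ is at least the optimal value of (1).

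By the special case of Theorem 1 just noted, the extreme points of the polytope $\mathcal Q$ are feasible for (1). The denominator is thus at least some $\delta>0$ throughout $\mathcal Q$. Any $(\mathbf p,p_0)\in\mathcal P$ has $p_0>0$, since $p_0=0$ would force $\mathbf p=\mathbf 0$. Then $\mathbf x=\mathbf p/p_0$ lies in $\mathcal Q$, and

$$
1=p_0(c_0+\mathbf c^T\mathbf x)\ge\delta p_0 .
$$

Hence $\mathcal P$ is bounded and (2) has an optimal extreme point. At any such point, Theorem 1 makes $\mathbf x=\mathbf p/p_0$ feasible for (1), with objective value $p_0(a_0+\mathbf a^T\mathbf x)=z_{\mathsf{LP}}$. $\square$

## 3. Application: Assortment Optimization under MNL

We illustrate the result on the joint assortment and display problem of Avadhanula et al. (2016). Let $x_{ij}=1$ if product $i$ is shown in segment $j$. The product then has preference weight $v_{ij}\ge0$ and earns $r_i$ per sale. The no-purchase option has weight $v_0>0$, and segment $j$ holds at most $K_j\in\mathbb Z_+$ products. The problem is

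$$
\begin{aligned}
\text{maximize}\quad & \frac{\sum_{i,j}r_iv_{ij}x_{ij}}{v_0+\sum_{i,j}v_{ij}x_{ij}}\\
\text{subject to}\quad & \sum_j x_{ij}\le1\ \ \forall i,\qquad \sum_i x_{ij}\le K_j\ \ \forall j,\qquad x_{ij}\in\{0,1\}\ \ \forall i,j .
\end{aligned}
$$

A single segment gives the cardinality constrained assortment problem. The constraint matrix is the incidence matrix of a bipartite graph, which is TU (Schrijver 1986, Chapter 19). The empty assortment is feasible and the denominator is positive, so Corollary 1 applies.

The quantities in the proof of Theorem 1 have a direct meaning here. Since $p_0>0$, the integer $\Delta p_0$ equals $1$. Thus $\Delta\mathbf p$ is the incidence vector of the assortment, and $\Delta$ is its MNL denominator.

## 4. Extension to Integer Constraint Matrices

Total unimodularity entered the proof of Theorem 1 only through the integrality of $\mathbf M$ and the bound $|\det\mathbf M(T)|\le1$. The same computation therefore gives the analogue for $\mathcal P$ of the familiar bound on the denominators of basic solutions.

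**Proposition 1.** *Let $\mathbf A$ and $\mathbf b$ be integral, and suppose that every minor of $\mathbf A$ has absolute value at most $\kappa$, where $\kappa\ge1$. For each extreme point $(\mathbf p,p_0)$ of $\mathcal P$ there is an integer $q$ with $1\le q\le\kappa$ such that*

$$
p_i/p_0\in\{0,\,1/q,\,2/q,\,\dots,\,1\}\qquad\text{for all } i\in[n].
$$

**Proof.** Applying Cramer's rule to (3) again shows that each $\Delta p_i$ is an integer and that $q:=\Delta p_0=|\det\mathbf M(T)|\le\kappa$. As $\mathbf 0\notin\mathcal P$, we have $p_0>0$, so $q\ge1$. Finally, $p_i/p_0=\Delta p_i/q$ lies in $[0,1]$. $\square$

## References

V. Avadhanula, J. Bhandari, V. Goyal and A. Zeevi. 2016. On the tightness of an LP relaxation for rational optimization and its applications. *Operations Research Letters*.

D. Bertsimas and J. N. Tsitsiklis. 1997. *Introduction to Linear Optimization*. Athena Scientific.

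S. Boyd and L. Vandenberghe. 2004. *Convex Optimization*. Cambridge University Press.

A. Charnes and W. W. Cooper. 1962. Programming with linear fractional functionals. *Naval Research Logistics Quarterly*.

J. Davis, G. Gallego and H. Topaloglu. 2014. Assortment planning under the multinomial logit model with totally unimodular constraint structures. Working paper.

T. He, S. Liu and M. Tawarmalani. 2023. Convexification techniques for fractional programs. arXiv:2310.08424.

A. J. Hoffman and J. B. Kruskal. 1956. Integral boundary points of convex polyhedra. In *Linear Inequalities and Related Systems*. Princeton University Press.

A. Schrijver. 1986. *Theory of Linear and Integer Programming*. Wiley.

M. Sumida, G. Gallego, P. Rusmevichientong, H. Topaloglu and J. Davis. 2021. Revenue-utility tradeoff in assortment optimization under the multinomial logit model with totally unimodular constraints. *Management Science*.
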